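# A Short Proof of the Brown–Walker Theorem on GMRES for Singular Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Brown and Walker proved that, for a real square matrix $A$ and in exact arithmetic, GMRES reaches a least-squares solution of $Ax=b$ without breakdown for every $b$ and every starting vector exactly when $A$ and $A^T$ have the same null-space. We give a short proof. When the null-spaces agree, the linear dependence that causes the first breakdown can be rescaled so that it displays a least-squares solution. The argument needs no auxiliary lemma, matrix decomposition, or Arnoldi relation, and it treats consistent and inconsistent systems together. We also prove the remaining assertions of the theorem, which describe the breakdown and, for consistent systems with a starting vector in the range of $A$, identify the pseudo-inverse solution.

**Key words.** GMRES, singular linear systems, least-squares solutions, breakdown, range-symmetric matrices

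**AMS subject classification.** 65F10

## 1. Introduction

Consider a possibly singular linear system

$$Ax=b,\qquad A\in\mathbb R^{n\times n}. \tag{1.1}$$

Given $x_0$ and $r_0=b-Ax_0$, the GMRES method of Saad and Schultz [7] takes as its $k$th iterate a solution $x_k$ of

$$\min_{x\in x_0+\mathcal K_k}\|b-Ax\|_2,\qquad \mathcal K_k=\operatorname{span}\{r_0,Ar_0,\dots,A^{k-1}r_0\}. \tag{1.2}$$

Following Brown and Walker [1], we say that step $k$ is *without breakdown* if $\dim A(\mathcal K_k)=k$, that is, if

$$Ar_0,\ A^2r_0,\ \dots,\ A^kr_0\quad\text{are linearly independent.} \tag{1.3}$$

All earlier steps are then also without breakdown. Moreover, $A$ is one-to-one on $\mathcal K_k$, so (1.2) has exactly one solution. A breakdown may be due to *degeneracy*, $\dim\mathcal K_k<k$, or to *rank deficiency*, $\dim A(\mathcal K_k)<\dim\mathcal K_k$.

The main theorem of [1], Theorem 2.4 there, characterizes the matrices for which GMRES always reaches a least-squares solution before it breaks down: they are those with the same null-space as their transpose. Our aim is to simplify its proof. Two examples show the idea and what can obstruct it.

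*Example 1.1.* Let $A=\operatorname{diag}(1,0)$, $b=(1,1)^T$, and $x_0=0$. Step 2 breaks down because $Ar_0-A^2r_0=0$. Written as $A(r_0-Ar_0)=0$, this relation says that the residual of $x=r_0$ is a null vector of $A$. Null vectors of this matrix are orthogonal to its range, so $x$ is a least-squares solution. It lies in $x_0+\mathcal K_1$ and is therefore $x_1$.

*Example 1.2.* Let $A$ act on the coordinate vectors of $\mathbb R^3$ by $e_3\mapsto e_2\mapsto e_1\mapsto0$, and let $b=e_2$ and $x_0=0$. Step 2 breaks down because $A(Ar_0)=0$. This time the null vector has no $r_0$ term, and no multiple of it is a residual. Although the system is consistent, GMRES stops with $x_1=0$.

The shortest earlier proof of the full theorem known to us is the original one. It rests on a separate dimension criterion [1, Lemma 2.3], derived from the normal equations. Hayami and M. Sugihara [5] gave a geometric proof by splitting the algorithm into components in the range of $A$ and its orthogonal complement. Their sufficiency argument was completed by Hayami and K. Sugihara [4] with a rank analysis of the Hessenberg matrices and an induction.

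The device we use, dividing a Krylov relation by its constant coefficient, is classical; see Ipsen and Meyer [6]. Its closest earlier use is by Forsgren and Odland [3, Theorem 3.1(b)]. For symmetric inconsistent systems, they obtain a null vector from an unnormalized Lanczos recurrence and rescale it to find a least-squares solution. Also related is the work of Du, Fan, and Wang [2, §2], who note that $A^2x=Ab$ is equivalent to the normal equations when the two null-spaces agree, and who apply [6] to the Krylov subspace generated by $Ar_0$. Our contribution is to apply the device directly to the first failure of (1.3), which makes symmetry, the recurrence, and the division into cases unnecessary.

The proofs are in §2, and §3 compares them with the original. We write $\mathcal N(A)$ and $\mathcal R(A)$ for the null-space and range, and $r_k=b-Ax_k$. System (1.1) is *consistent* if $b\in\mathcal R(A)$. The *pseudo-inverse solution* is the least-squares solution of smallest norm. We set $\mathcal K_0=\{0\}$, so step 0 is without breakdown. Arithmetic is exact, there are no restarts, and a solution is said to be *reached* only at a step without breakdown.

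## 2. Theoretical discussion

We use three elementary facts:

- $x$ is a least-squares solution of (1.1) if and only if $b-Ax\perp\mathcal R(A)$;
- $\mathcal N(A^T)=\mathcal R(A)^\perp$;
- $\dim\mathcal N(A)=\dim\mathcal N(A^T)$.

The statement below includes two known refinements of the 1994 version of the theorem: it specifies the kind of breakdown, and it allows any $x_0\in\mathcal R(A)$ in place of $x_0=0$.

**Theorem 2.1** (Brown and Walker). *For $A\in\mathbb R^{n\times n}$, the following are equivalent:*

(a) $\mathcal N(A)=\mathcal N(A^T)$;

(b) *for every $b$ and $x_0$, GMRES reaches a least-squares solution of (1.1) without breakdown.*

*If these hold and a least-squares solution $x_k$ is reached at step $k$, then:*

(c) *step $k+1$ breaks down, by degeneracy alone when (1.1) is consistent and by rank deficiency alone when it is not;*

(d) *$x_k$ is the pseudo-inverse solution, provided that (1.1) is consistent and $x_0\in\mathcal R(A)$.*

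*Proof.* (a) ⇒ (b). Let $m\le n$ be the last step without breakdown. Since $Ar_0,\dots,A^{m+1}r_0$ are dependent, there are $c_0,\dots,c_m$, not all zero, such that

$$Av=0,\qquad\text{where}\quad v=c_0r_0+c_1Ar_0+\dots+c_mA^mr_0. \tag{2.1}$$

By (a), $v\perp\mathcal R(A)$. If $c_0=0$, then $v$ also lies in $\mathcal R(A)$, so $v=0$, contrary to the independence of $Ar_0,\dots,A^mr_0$. We may therefore scale so that $c_0=1$, and then

$$v=b-Ax,\qquad\text{where}\quad x=x_0-(c_1r_0+\dots+c_mA^{m-1}r_0)\in x_0+\mathcal K_m. \tag{2.2}$$

The residual of $x$ is orthogonal to $\mathcal R(A)$, so $x$ is a least-squares solution. In particular it solves (1.2) at step $m$, and so $x=x_m$.

(b) ⇒ (a). Let $b\in\mathcal N(A)$ and $x_0=0$. Then $Ar_0=0$ and step 1 breaks down, so by (b), $x_0$ is a least-squares solution. This means $b\in\mathcal N(A^T)$. Thus $\mathcal N(A)\subseteq\mathcal N(A^T)$, and the two spaces have the same dimension.

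(c) Since $r_k\in r_0+A(\mathcal K_k)$ and $r_k\perp\mathcal R(A)$, we have the orthogonal sum

$$\mathcal K_{k+1}=\operatorname{span}\{r_k\}\oplus A(\mathcal K_k). \tag{2.3}$$

By (a), $Ar_k=0$, so (2.3) gives $\dim A(\mathcal K_{k+1})\le k$. Equality holds because $A(\mathcal K_{k+1})\supseteq A(\mathcal K_k)$, and step $k+1$ breaks down. Also by (2.3), $\dim\mathcal K_{k+1}$ is $k$ in the consistent case, where $r_k=0$, and $k+1$ otherwise. This identifies the kind of breakdown.

(d) Both $x_0$ and $r_0$ lie in $\mathcal R(A)$, so $x_k\in\mathcal R(A)=\mathcal N(A)^\perp$. Any solution has the form $x_k+w$ with $w\in\mathcal N(A)$, and $\|x_k+w\|_2^2=\|x_k\|_2^2+\|w\|_2^2\ge\|x_k\|_2^2$. □

The choice of data in (b) ⇒ (a) and the argument for (d) are those of [1]. Example 1.1, in which $x_1=(1,1)^T$ but the pseudo-inverse solution is $(1,0)^T$, shows that (d) needs consistency.

Relation (2.1) is available for every matrix. It also yields the other convergence result of Brown and Walker [1, Theorem 2.6].

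**Theorem 2.2** (Brown and Walker). *Let $\mathcal N(A)\cap\mathcal R(A)=\{0\}$, and let (1.1) be consistent. Then GMRES reaches a solution without breakdown from every $x_0$. If it does so at step $k$, then $\dim\mathcal K_{k+1}=k$, and step $k+1$ breaks down.*

*Proof.* Take $m$ and $v$ as in (2.1). Since $r_0\in\mathcal R(A)$, we have $v\in\mathcal N(A)\cap\mathcal R(A)$, so $v=0$. The independence of $Ar_0,\dots,A^mr_0$ forces $c_0\ne0$. After scaling to $c_0=1$, the point $x$ in (2.2) solves (1.1) and hence equals $x_m$. Finally, if $r_k=0$, then $r_0\in A(\mathcal K_k)$, so $\mathcal K_{k+1}=A(\mathcal K_k)$ has dimension $k$. □

## 3. Summary discussion

The substantial part of Theorem 2.1 is (a) ⇒ (b). The proof in [1] first turns the normal equations into the subspace identity $A^T(\mathcal K_{k+1})=A^TA(\mathcal K_k)$. It then shows that $A^TA(\mathcal K_k)$ and $A(\mathcal K_k)$ have the same dimension, which converts the identity into a dimension criterion. Next it uses (a) to replace $A^T$ by $A$ in that criterion, and finally it observes that the dimensions must stop growing. The kind of breakdown is determined with the help of a further lemma having three cases [1, Lemma 2.1].

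In §2 we keep only the observation that (1.3) must eventually fail. Hypothesis (a) is then applied once, to the single vector $v$, to give $v\perp\mathcal R(A)$. This orthogonality shows both that $v$ can be scaled to a residual and that the residual is optimal. The possibility $v=0$, which is the consistent case, needs no separate treatment. The solution is exhibited by (2.2), and the next breakdown and its kind are both read from (2.3).

Like the original results, Theorems 2.1 and 2.2 apply to any method whose iterates satisfy (1.2), with breakdown defined by (1.3). They concern exact arithmetic only; for conditioning and the effects of rounding, see [1].
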